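# Model averaging, risk dominance, and nonnested regressor groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when least-squares averaging has smaller risk than unrestricted least squares, using the local asymptotic framework and prediction-weighted loss of Hansen (2014). For nested models we replace Hansen's sufficient condition with one that is necessary and sufficient, for all positive marginal penalties and under heteroskedasticity. For homoskedastic Mallows averaging it requires that the groups omitted by each submodel contain four or more regressors *on average*. We then turn to nonnested models. Groups of four suffice under homoskedasticity for any collection of subsets of orthogonal groups. With three groups, however, an arbitrarily small correlation can destroy dominance, no matter how large the groups are. Finally, we give a curved penalty whose averaging estimator is never worse than least squares, for any submodels and any nonsingular design. It is strictly better if one submodel omits enough regressors relative to the number of submodels.

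**Keywords.** Averaging, shrinkage, minimax estimation, nonnested models.

**JEL classification.** C13.

## 1. Introduction

An averaging estimator combines restricted and unrestricted regressions, with weights estimated from the data. Restrictions reduce variance, while estimating the weights adds noise. A basic question is whether the net effect is favorable at every value of the coefficients.

Hansen (2014, Theorem 3) gave a sufficient condition for nested models. For the Mallows averaging estimator under homoskedasticity, it requires that regressors enter in groups of at least four. He left open whether this is necessary with more than two models, and whether the theory extends to nonnested models. This paper answers both questions in his framework.

First, we find the exact condition for nested models (Theorem 1). It restricts only sums over the groups that each submodel omits. For example, under homoskedasticity, Mallows averaging over groups of sizes $(1,1,10)$ dominates least squares, while averaging over groups of sizes $(4,5,3)$ does not. We also obtain the exact finite-sample condition for normal errors with estimated variance.

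Second, Hansen's sufficient condition remains valid for every collection of subsets of the groups, provided that the groups are orthogonal (Theorem 2). This proviso cannot be dropped. For all subsets of three groups, each with at least two regressors, dominance fails at some designs arbitrarily close to orthogonal, whatever the positive per-group penalties (Theorem 3).

Third, we restore the guarantee by making the penalty nonlinear in the weights (Theorem 4). The resulting estimator is never worse than least squares in asymptotic risk, with no condition on nesting, group sizes, correlation, or the degree of heteroskedasticity. With $M$ submodels and homoskedastic errors, it is strictly better once one submodel omits $2M+2$ regressors. Its fitted values are within squared distance of order $M$ of the Mallows fit, and no smaller order is possible over all designs.

The results have limitations. The numbers of regressors and submodels are fixed. Theorem 3 establishes the sign of a risk difference, which may be very small. When submodels are numerous relative to regressors, the estimator of Theorem 4 can reduce to least squares.

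Our analysis draws on a large literature. Dominance results for averages of two estimators include Blaker (1999), Hansen (2016), and Cheng, Liao, and Shi (2019). Conditions that compare a trace with a largest eigenvalue go back to Bock (1975). The closest successor to Hansen (2014) is Zhang, Ullah, and Zhao (2016), who gave a finite-sample sufficient condition for nested models. Peng (2023) related nested averaging to blockwise Stein rules. Chen, Klusowski, and Tan (2023) used isotonic regression to compare nested stacking with model selection, and cumulative dimension counts appear in their risk bound.

For nonnested models, Wan, Zhang, and Zou (2010), Peng (2026), and Cui and Yang (2026) studied oracle properties of averaging, which do not imply dominance. George (1986) constructed minimax estimators that shrink toward several subspaces by mixing Stein rules, rather than by minimizing a least-squares criterion. Quadratic penalties on weights have been used for stability (Zhu and Zou (2023)).

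We borrow the identity of Stein (1981), the cumulative weights of Hansen (2014), and the differentiation of first-order conditions used by Tibshirani and Rosset (2019). Examining risk at distant parameter values is a device that goes back to Stein (1956).

Sections 2–4 present the model, the weight criteria, and the asymptotic risk. Section 5 treats nested models. Sections 6 and 7 treat orthogonal and correlated groups. Section 8 studies the curved penalty, and Section 9 concludes. Proofs are in the Appendix.

## 2. Regression model

The observations satisfy
$$y_i=x_i'\beta+e_i,\qquad E(x_ie_i)=0,\qquad i=1,\dots,n, \tag{1}$$
where $x_i$ is $K\times1$. Set $Q=E(x_ix_i')$ and $\Omega=E(x_ix_i'e_i^2)$. We call the model homoskedastic if $\Omega=\sigma^2Q$ with $\sigma^2=Ee_i^2$.

There are $M$ distinct submodels in addition to the full model, so Hansen's model count is our $M+1$. Submodel $m$ omits $r_m\ge1$ regressors, and the matrix $S_m$ selects those it retains. Its estimator is $\widehat\beta_m=S_m(S_m'X'XS_m)^{-1}S_m'X'y$, or zero if it retains none. Write $\widehat\beta_{\rm LS}$ for the unrestricted estimator and $s^2$ for its usual variance estimate.

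An averaging estimator takes the form
$$\widehat\beta(w)=(1-|w|_1)\widehat\beta_{\rm LS}+\sum_{m=1}^Mw_m\widehat\beta_m,\qquad w\in\mathcal W=\{w\ge0:|w|_1\le1\}, \tag{2}$$
where $|w|_1=\sum_mw_m$. An unsubscripted $|\cdot|$ denotes the Euclidean norm.

**Assumption 1.**

(a) The law of $\{x_i,e_i\}$ does not depend on $n$. The sequence is either i.i.d. with finite fourth moments, or strictly stationary and ergodic with finite moments of some order above four and $E(e_i\mid x_i,x_{i-1},e_{i-1},\dots)=0$.

(b) $Q>0$ and $\Omega>0$.

(c) $\sqrt n\,\beta\to\delta\in\mathbb R^K$.

Part (c) is immaterial for regressors retained by every submodel, since the centered estimators are invariant to their coefficients.

## 3. Penalized weight criteria

Let $\widehat\beta_A=\widehat\beta(\widehat w)$, where $\widehat w$ minimizes
$$|y-X\widehat\beta(w)|^2-2\widehat T(w) \tag{3}$$
over $\mathcal W$. Here $\widehat T$ is the function
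$$T(w)=\big[(\tau'w)_+^2-\kappa^2|w|^2\big]_+^{1/2} \tag{4}$$
evaluated at possibly random values $\widehat\tau\in\mathbb R^M$ and $\widehat\kappa\ge0$.

**Assumption 2.** $\widehat\tau\to_p\tau$ and $\widehat\kappa\to_p\kappa$, where $\tau$ and $\kappa$ are constants that do not depend on $\delta$.

We call the penalty *linear* if $\kappa=0$ and every $\tau_m>0$, so that $T(w)=\tau'w$. This is Hansen's class, with $\tau_m$ the penalty of the full model less that of submodel $m$. We call it *curved* if $\kappa>0$. Since $T$ is concave on the cone $\{\tau'w\ge\kappa|w|\}$ and zero elsewhere, the weights can be found by convex programming in either case.

Define
$$\Sigma=Q^{-1/2}\Omega Q^{-1/2},\qquad P_m=I-Q^{1/2}S_m(S_m'QS_m)^{-1}S_m'Q^{1/2},$$
$$D_m=\operatorname{tr}(\Sigma P_m),\qquad \overline\lambda=\lambda_{\max}(\Sigma).$$
The matrix $P_m$ is an orthogonal projection of rank $r_m$. Consistent estimates $\widehat D_m$ and $\widehat\lambda$ follow by substituting $\widehat Q=X'X/n$ and $\widehat\Omega=n^{-1}\sum_ix_ix_i'\widehat e_i^{\,2}$, where $\widehat e_i$ are the unrestricted residuals. Under homoskedasticity we may instead use $\widehat\Omega=s^2\widehat Q$, which gives $\widehat D_m=s^2r_m$ and $\widehat\lambda=s^2$.

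The Mallows estimator $\widehat\beta_{\rm MMA}$ sets $\widehat\tau=\widehat D$ and $\widehat\kappa=0$. With the homoskedastic $\widehat\Omega$ it is the estimator of Hansen (2007). With the robust $\widehat\Omega$ it is that of Liu and Okui (2013), apart from a degrees-of-freedom factor.

## 4. Asymptotic risk

As in Hansen (2014), the risk of an estimator $\widetilde\beta$ is
$$R(\widetilde\beta)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\min\{n(\widetilde\beta-\beta)'Q(\widetilde\beta-\beta),\zeta\}.$$
We say that $\widetilde\beta$ *dominates* if $R(\widetilde\beta)<R(\widehat\beta_{\rm LS})$ for every $\delta$. It is *never worse* if the weak inequality holds for every $\delta$.

Set $P(w)=\sum_mw_mP_m$. For $z\in\mathbb R^K$ let $g(z)=P(w)z$, where $w$ solves
$$\min_{w\in\mathcal W}\ |P(w)z|^2-2T(w). \tag{5}$$

**Lemma 1.**

(a) *The vector $g(z)$ is the same for all solutions of (5), and is continuous in $(P_1z,\dots,P_Mz,\tau,\kappa)$. Every solution satisfies $|g(z)|^2\le T(w)$. If $T$ is not identically zero on $\mathcal W$, then $T(w)>0$ at every solution, and the inequality is strict for $z$ near zero.*

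(b) *Under Assumptions 1 and 2, $R(\widehat\beta_{\rm LS})=\operatorname{tr}\Sigma$ and $R(\widehat\beta_A)=E|Z-g(Z)-\theta|^2$, where $Z\sim N(\theta,\Sigma)$ and $\theta=Q^{1/2}\delta$.*

Problem (5) is semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection, and a semialgebraic map is $C^1$ outside the zero set of a nonzero polynomial (van den Dries (1998, Chapters 6 and 7)). We can therefore choose a solution $w(z)$ and divide the complement of such a zero set into finitely many open *cells*. On each cell, $w(z)$ is $C^1$ and stays in the relative interior of one face of $\mathcal W$, and every $P_mz$ is nonzero. The cells can be refined to respect finitely many further semialgebraic conditions.

Writing $\partial g$ for the Jacobian, define
$$q(z)=2\operatorname{tr}(\Sigma\,\partial g(z))-|g(z)|^2. \tag{6}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

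(a) *Suppose that, on the cells, $\partial g$ is bounded and $2\operatorname{tr}(\Sigma\,\partial g)\ge T(w(z))$. Then $R(\widehat\beta_A)=\operatorname{tr}\Sigma-Eq(Z)$ and $\widehat\beta_A$ is never worse. It dominates unless $T$ is identically zero on $\mathcal W$.*

(b) *Let the penalty be linear. Suppose that, throughout a neighborhood of $z^*$, $g$ is $C^1$ and (5) has a solution with $|w|_1<1$. If $q(z^*)<0$, then $R(\widehat\beta_A)>R(\widehat\beta_{\rm LS})$ at $\theta=Lz^*$ for all large $L$.*

## 5. Nested and partially ordered groups

The submodels have an *orthogonal group structure* if there are mutually orthogonal projections $E_1,\dots,E_J$, of ranks $k_j\ge1$, and sets $G_m\subset\{1,\dots,J\}$ such that
$$P_m=\sum_{j\in G_m}E_j.$$
Nested models have this structure **for every $Q$**. Order them from smallest to largest and take $J=M$, $G_m=\{m,\dots,M\}$, and $E_j=P_j-P_{j+1}$ with $P_{M+1}=0$. Nonnested models have it when they omit unions of regressor groups that are orthogonal after the common regressors are projected out.

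Set
$$d_j=\operatorname{tr}(\Sigma E_j),\qquad \lambda_j=\lambda_{\max}(E_j\Sigma E_j)\le\overline\lambda.$$
Under homoskedasticity, $d_j=\sigma^2k_j$ and $\lambda_j=\sigma^2$.

The structure is *hierarchical* if the $G_m$ are exactly the nonempty upper sets of a partial order $\preceq$ on the groups. That is, the only restriction is that omitting $i$ requires omitting every $j\succeq i$. A total order gives nested models, and the trivial order gives all subsets.

A linear penalty is *additive* if $\tau_m=\sum_{j\in G_m}t_j$ with all $t_j>0$. For nested models the $t_j$ are the marginal penalties.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the penalty be additive, and let the submodels be nested or, more generally, hierarchical. The following are equivalent:*

(i) *$\widehat\beta_A$ dominates.*

(ii) *$\widehat\beta_A$ is never worse.*

(iii) *For every $m$,*
$$\sum_{j\in G_m}t_j\le2\sum_{j\in G_m}(d_j-2\lambda_j). \tag{7}$$

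Hansen's Theorem 3 requires $t_j\le2(d_j-2\overline\lambda)$ for every $j$. Condition (7) weakens this in two ways. Each group is charged its own eigenvalue, and a surplus in a later group can cover a deficit in an earlier one.

Setting $t_j=d_j=\sigma^2k_j$ gives the answer to Hansen's question on necessity.

**Corollary 1.** *Under Assumption 1, with nested submodels and homoskedasticity, $\widehat\beta_{\rm MMA}$ dominates if and only if*
$$k_m+\dots+k_M\ge4(M-m+1),\qquad m=1,\dots,M. \tag{8}$$

Thus, with $p\ge4$ optional regressors, the first $\lfloor p/4\rfloor-1$ can be entered one at a time if the rest are pooled. On the other hand, nothing compensates for a final group of fewer than four.

The characterization has a finite-sample counterpart.

**Corollary 2.** *Let $X$ be fixed with rank $K<n$, let $e\sim N(0,\sigma^2I)$, and let the submodels be nested. Take $\widehat\tau_m=s^2r_m$. Then $E|X(\widehat\beta_{\rm MMA}-\beta)|^2<K\sigma^2$ for every $\beta$ if*
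$$\Big(1-\frac2{n-K}\Big)(k_m+\dots+k_M)\ge4(M-m+1),\qquad m=1,\dots,M. \tag{9}$$
*If (9) fails, the risk exceeds $K\sigma^2$ for some $\beta$.*

## 6. Orthogonal groups

We now allow arbitrary sets $G_m$. Let
$$\nu_m=\dim\operatorname{span}\{P_mP_\ell:1\le\ell\le M\}.$$
Under an orthogonal group structure, $\nu_m$ is at most the number of groups in $G_m$, and is also at most $M$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the submodels have an orthogonal group structure, and let the penalty be linear. Then $\widehat\beta_A$ dominates if*
$$\tau_m\le2(D_m-2\nu_m\overline\lambda),\qquad m=1,\dots,M. \tag{10}$$

Summing Hansen's inequalities over $j\in G_m$ gives (10). His condition therefore suffices for any collection of subsets of orthogonal groups. For homoskedastic Mallows averaging, (10) reads $r_m\ge4\nu_m$.

## 7. Correlated groups

One might expect large groups to absorb a small departure from orthogonality. They do not.

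**Theorem 3.** *Let the regressors consist of three groups of sizes $k_1\ge1$, $k_2\ge1$, and $k_3\ge2$, and let the seven submodels omit the nonempty unions of these groups. Fix $\sigma^2>0$ and an additive penalty with any $t_1,t_2,t_3>0$. Every neighborhood of the identity contains a matrix $Q>0$ such that, under Assumptions 1 and 2 with $\Omega=\sigma^2Q$,*
$$R(\widehat\beta_A)>R(\widehat\beta_{\rm LS})\quad\text{for some }\delta.$$

In particular, Mallows averaging over all subsets of three groups of size $k\ge4$ dominates at $Q=I$, but fails to do so at some arbitrarily nearby designs, for every such $k$.

The reason is that different weight vectors can give the same fit when the groups are orthogonal. Correlation makes these fits slightly different. The selected weights then switch between them across a thin region of the sample space, where the derivative of the estimator is very large.

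## 8. A curved penalty

Taking $\kappa>0$ limits the speed at which the weights can switch. Because (4) is homogeneous of degree one, this control remains effective when all the weights in $w$ are small. The next theorem needs no group structure.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with arbitrary submodels. Suppose that $\kappa>0$ and*
$$\Big(1+\frac{M\overline\lambda}{\kappa}\Big)\tau_m\le2\big(D_m-(M+1)\overline\lambda\big),\qquad m=1,\dots,M, \tag{11}$$
*where the $\tau_m$ may have either sign. Then $\widehat\beta_A$ is never worse. It dominates if $\sum_m(\tau_m)_+^2>\kappa^2$.*

Condition (11) can always be met by a feasible choice of penalty. In the next result both estimators use the same consistent $\widehat\Omega$.

**Corollary 3.** *Let Assumption 1 hold, with arbitrary submodels.*

(a) *Set $\widehat\tau_m=\widehat D_m-(M+1)\widehat\lambda$ and $\widehat\kappa=M\widehat\lambda$. Then $\widehat\beta_A$ is never worse, and it dominates if $\max_mD_m>(2M+1)\overline\lambda$. In every sample with $X'X>0$,*
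$$|X(\widehat\beta_A-\widehat\beta_{\rm MMA})|^2\le(4M+2)\widehat\lambda.$$

(b) *Set $\widehat\tau_m=\widehat D_m$ and $\widehat\kappa=2M\widehat\lambda$. Then $\widehat\beta_A$ dominates if $\min_mD_m\ge4(M+1)\overline\lambda$. In every sample with $X'X>0$ and $\min_m\widehat D_m>0$,*
$$|X(\widehat\beta_A-\widehat\beta_{\rm MMA})|^2\le8M^2\widehat\lambda^2/\min_m\widehat D_m.$$

Under homoskedasticity, the condition for dominance in (a) is $\max_mr_m\ge2M+2$. The other submodels may omit a single regressor. Part (b) shows that the correction needed is small when every submodel omits many regressors.

The distance bounds carry over oracle properties of Mallows averaging. For fixed regressors and i.i.d. normal errors with known variance, Peng (2026, Theorem 2) shows that
$$E|X(\widehat\beta_{\rm MMA}-\beta)|^2\le R^*+C\sigma^2M,$$
where $R^*$ is the smallest such risk over fixed weights and $C$ is an absolute constant. In that setting the estimator in (a), computed with the known variance, has root risk at most $(R^*+C\sigma^2M)^{1/2}+\sigma(4M+2)^{1/2}$.

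The order $M$ in (a) cannot be reduced by any other method.

**Proposition 1.** *For each $M\ge2$ there is a homoskedastic design with $\sigma^2=1$, $M+1$ regressors, and $M$ submodels for which the following holds under Assumption 1. If $\widetilde\beta$ is never worse and, for every $\delta$, $|X(\widetilde\beta-\widehat\beta_{\rm MMA})|^2\le c$ with probability tending to one, then*
$$\sqrt c\ \ge\ (2M-2\sqrt M)^{1/2}-(M+1)^{1/2}.$$

The right side is asymptotic to $(\sqrt2-1)\sqrt M$.

## 9. Conclusion

For nested homoskedastic regressions, Mallows averaging dominates least squares exactly when each submodel omits at least four regressors per omitted group. Grouping also protects nonnested averages when the groups are orthogonal, but no group size protects them at all designs. A curved penalty does provide such a guarantee while staying near the Mallows fit.

We have not determined the best constants in Theorem 4. Inference after averaging also remains to be studied.

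## Appendix

**Proof of Lemma 1.** (a) If $T$ vanishes on $\mathcal W$, the minimum in (5) is zero and $g=0$.

Otherwise, scaling down a weight vector with $T>0$ shows that the minimum is negative. All solutions then have $T(w)>0$ and lie in the convex set $\mathcal W\cap\{\tau'w\ge\kappa|w|\}$. On this set $T$ is concave, so strict convexity of the squared norm makes $P(w)z$ unique.

The objective is jointly continuous and $\mathcal W$ is compact. Limits of solutions are therefore solutions, and uniqueness gives continuity of $g$.

At a solution, $u^2|g|^2-2uT(w)$ is minimized over $u\in[0,1]$ at $u=1$. Hence $|g|^2\le T(w)$, and in particular $g$ is bounded. Comparison with a maximizer of $T$ gives $T(w)\ge\max_{\mathcal W}T-|z|^2/2$. Since $|g|\le|z|$, the inequality is strict near zero.

(b) Let $Z_n=\sqrt n\,\widehat Q^{1/2}\widehat\beta_{\rm LS}$, and let $\widehat P_m$ be $P_m$ computed from $\widehat Q$. Least-squares algebra gives
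$$\sqrt n\,\widehat Q^{1/2}\widehat\beta(w)=Z_n-\widehat P(w)Z_n,\qquad |y-X\widehat\beta(w)|^2=|\widehat e|^2+|\widehat P(w)Z_n|^2.$$
Assumption 1 implies $\widehat Q\to_pQ$ and $Z_n\to_dZ$. By (a) and the continuous mapping theorem,
$$\sqrt n\,Q^{1/2}(\widehat\beta_A-\beta)\to_dZ-g(Z)-\theta.$$
The trimmed loss is bounded and continuous, and monotone convergence removes the trimming. The same argument applies to $\widehat\beta_{\rm LS}$. □

**Proof of Lemma 2.** Write $\xi=Z-\theta$.

(a) In the coordinates $\Sigma^{-1/2}z$, almost every line parallel to a given axis meets the exceptional zero set in finitely many points. On such a line $g$ is continuous and has a bounded derivative off those points, so it is absolutely continuous. Gaussian integration by parts (Stein (1981)) gives $E\xi'g(Z)=E\operatorname{tr}(\Sigma\,\partial g(Z))$.

Thus $R(\widehat\beta_A)=\operatorname{tr}\Sigma-Eq(Z)$. This step uses only the boundedness of $\partial g$. By hypothesis $q\ge T(w)-|g|^2$, and Lemma 1(a) gives both conclusions.

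(b) Take a closed ball of radius $\varepsilon$ about $z^*$ inside the neighborhood. By convexity, a solution $w$ with $|w|_1<1$ minimizes the objective over the whole nonnegative orthant. Hence $w/L^2$ solves (5) at $Lz$ for $L\ge1$, and $g(Lz)=g(z)/L$ for $z$ in the ball.

At $\theta=Lz^*$ the excess risk is
$$E|g(\theta+\xi)|^2-2E\xi'[g(\theta+\xi)-g(\theta)].$$
The event $|\xi|>\varepsilon L$ contributes $o(L^{-2})$, because $g$ is bounded. On its complement, $L^2$ times the integrand equals
$$|g(z^*+\xi/L)|^2-2L\xi'[g(z^*+\xi/L)-g(z^*)],$$
which is bounded in absolute value by a multiple of $1+|\xi|^2$. By dominated convergence, $L^2$ times the excess risk tends to $-q(z^*)>0$. □

**Proof of Theorem 1.** Set $a_j=\sum_{m:j\in G_m}w_m$. As $w$ ranges over $\mathcal W$, the vector $a$ ranges over
$$\mathcal A=\{a\in[0,1]^J:a_i\le a_j\text{ whenever }i\preceq j\}.$$
Indeed, $a_j=\int_0^1 1\{a_j>u\}\,du$ represents any $a\in\mathcal A$ by nonempty upper sets with total weight $\max_ja_j$. Problem (5) becomes
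$$\min_{a\in\mathcal A}\sum_j\big(a_j^2|E_jz|^2-2a_jt_j\big).$$

*(iii) implies (i).* Refine the cells so that every $E_jz$ is nonzero and the ordering of $0,a_1,\dots,a_J,1$, including ties, is constant on each cell. Let $C$ be a level set of $a$, with common value $a_C$, and put $E_C=\sum_{j\in C}E_j$ and $t_C=\sum_{j\in C}t_j$.

The common value can be raised slightly if $a_C<1$, and lowered slightly if $a_C>0$. Since $t_C>0$, optimality excludes $a_C=0$. Thus either $a_C=1$ or $a_C=t_C/|E_Cz|^2$.

The Jacobian of $a_CE_Cz$ is $E_C$ in the first case. In the second it is $a_C(E_C-2uu')$, where $u=E_Cz/|E_Cz|$. Hence $\partial g$ is bounded. The triangle and Cauchy–Schwarz inequalities give
$$u'\Sigma u\le\Big(\sum_{j\in C}\lambda_j^{1/2}|E_ju|\Big)^2\le\sum_{j\in C}\lambda_j.$$
Summing over level sets,
$$\operatorname{tr}(\Sigma\,\partial g)\ge\sum_ja_j(d_j-2\lambda_j)=\sum_mw_m\sum_{j\in G_m}(d_j-2\lambda_j). \tag{12}$$
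By (7) this is at least $\tau'w/2$, so Lemma 2(a) applies.

*(ii) implies (iii).* Put $c_j=2d_j-4\lambda_j-t_j$ and suppose that $\sum_{j\in G_m}c_j<0$ for some $m$. By perturbing the indicator of $G_m$, choose $a\in(0,1)^J$ that is strictly increasing along the partial order and has $\sum_ja_jc_j<0$.

Let $u_j$ be a unit vector in the range of $E_j$ with $u_j'\Sigma u_j=\lambda_j$, and set $z^*=\sum_j(t_j/a_j)^{1/2}u_j$. Near $z^*$, the unconstrained minimizer $a_j(z)=t_j/|E_jz|^2$ belongs to $\mathcal A$ and has maximum below one. Therefore $g$ is smooth there and $q(z^*)=\sum_ja_jc_j<0$. Lemma 2(b) contradicts (ii).

That (i) implies (ii) is immediate. □

**Proof of Corollary 2.** Scale so that $\sigma=1$. Then $Z=(X'X)^{1/2}\widehat\beta_{\rm LS}\sim N(\theta,I)$, where $\theta=(X'X)^{1/2}\beta$. It is independent of $u=s^2$, which has $Eu=1$ and $Eu^2=\gamma:=1+2/(n-K)$. Given $u$, we are in the setting of the preceding proof with $t_j=uk_j$. By (12), Lemma 1(a), and the identity in the proof of Lemma 2(a), the reduction in risk strictly exceeds
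$$E\sum_ja_j\,[2(k_j-2)-uk_j].$$

Let $\overline a$ be the nondecreasing least-squares fit to $k_j/|E_jZ|^2$ with weights $|E_jZ|^2$. We claim that $a_j=\min\{1,u\overline a_j\}$. The residuals $\epsilon_j=k_j-\overline a_j|E_jZ|^2$ sum to zero on each level set of $\overline a$, and have nonpositive inner product with every nondecreasing vector. For the proposed $a$,
$$uk_j-a_j|E_jZ|^2=u\epsilon_j+|E_jZ|^2(u\overline a_j-1)_+.$$
This vector has nonpositive inner product with $b-a$ for every $b\in\mathcal A$, which proves the claim.

Consequently $a_j/u$ is nonincreasing in $u$ for fixed $Z$. Chebyshev's covariance inequality, applied under the law of $u$ reweighted by $u$, gives $E(ua_j)\le\gamma Ea_j$. The reduction in risk therefore exceeds
$$\sum_mE(w_m)\sum_{j\ge m}[(2-\gamma)k_j-4],$$
which is nonnegative under (9).

If (9) fails, choose $0<a_1^*<\dots<a_M^*<1$ with $\sum_ja_j^*[(2-\gamma)k_j-4]<0$, and choose $z^*$ with $|E_jz^*|^2=k_j/a_j^*$. Let $\theta=Lz^*$ and $g^\circ(z)=\sum_jk_jE_jz/|E_jz|^2$.

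For small $\varepsilon$ and $L\ge1$, we have $g(Z)=ug^\circ(Z)$ on the event $\{|Z-\theta|\le\varepsilon L,\ u\le L\}$. Its complement has exponentially small probability, and $|g|^2\le uK$ always. Subtract the mean-zero term $u(Z-\theta)'g^\circ(\theta)$ from the cross product and argue as in Lemma 2(b). Then $L^2$ times the excess risk tends to
$$\gamma|g^\circ(z^*)|^2-2\operatorname{tr}\partial g^\circ(z^*)=-\sum_ja_j^*[(2-\gamma)k_j-4]>0.\qquad\square$$

The proofs of Theorems 2 and 4 share a calculation. Suppose that $T$ is not identically zero on $\mathcal W$, so that it is smooth near every solution. On a cell, let $V$ be the linear space parallel to the face containing $w=w(z)$. Write
$$P=P(w),\qquad Bv=P(v)z,\qquad Fv=P(v)g,\qquad A=-\nabla^2T(w),$$
where $B$ and $F$ are $K\times M$ matrices. The first-order condition is
$$(Bv)'g=\nabla T'v,\qquad v\in V. \tag{13}$$
Differentiate in the direction $h\in\mathbb R^K$, denoting derivatives by dots. Then $\dot w\in V$ and
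$$\dot g=Ph+B\dot w,\qquad (Bv)'\dot g+h'Fv+v'A\dot w=0,\quad v\in V. \tag{14}$$

**Proof of Theorem 2.** Here $A=0$. The projections commute, so $Fv=PBv$. Let $\Pi$ be the orthogonal projection onto $BV$. By (14), $\Pi\dot g=-\Pi Ph$ and $(I-\Pi)\dot g=(I-\Pi)Ph$. Hence
$$\partial g=(I-2\Pi)P,$$
which is bounded.

The range of $P_m\Pi$ lies in the span of the vectors $P_mP_\ell z$. Thus $\Pi P_m$ has rank at most $\nu_m$ and operator norm at most one, so $\operatorname{tr}(\Sigma\Pi P_m)\le\nu_m\overline\lambda$. It follows that
$$2\operatorname{tr}(\Sigma\,\partial g)\ge2\sum_mw_m(D_m-2\nu_m\overline\lambda)\ge\tau'w.$$
Apply Lemma 2(a). □

**Proof of Theorem 3.** We construct a design, find points at which four submodels have positive weight, and show that $q$ is negative at one of these points.

*The design.* Number the regressors so that regressor 1 is in group 1, regressor 2 is in group 2, and regressors 3 and 4 are in group 3. Let $\iota_i$ be the standard basis vectors. Choose arbitrarily small $\rho_1,\rho_2>0$ such that $h_i=t_i\rho_i^2$ satisfy
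$$h_2<\frac{h_1}{1+\rho_1^2},\qquad h_1+h_2<1.$$
Let $\Gamma$ be the identity matrix with its third column replaced by $u=\iota_3+\rho_1\iota_1+\rho_2\iota_2$, and set $Q=(\Gamma'\Gamma)^{-1}$.

Index the submodels by their omitted groups $G$. The range of $P_G$ is spanned by the omitted columns of $Q^{-1/2}$. Since $\Sigma=\sigma^2I$, an orthogonal change of coordinates allows us to use the columns of $\Gamma$ instead.

For $i=1,2$ put $f_i=\iota_3+\rho_i\iota_i$ and $\alpha_i=(\rho_iz_i+z_3)/(1+\rho_i^2)$. For $z$ in $\mathcal L=\operatorname{span}(\iota_1,\dots,\iota_4)$,
$$P_1z=z_1\iota_1,\qquad P_{13}z=z_1\iota_1+\alpha_2f_2+z_4\iota_4,$$
$$P_2z=z_2\iota_2,\qquad P_{23}z=z_2\iota_2+\alpha_1f_1+z_4\iota_4.$$
These vectors are linearly independent when $z_1z_2z_4(\alpha_1-\alpha_2)\ne0$. The first-order conditions $(P_Gz)'g=\tau_G$ for these four submodels are equivalent to
$$z_ig_i=t_i,\qquad \alpha_i(\rho_ig_i+g_3)+z_4g_4=t_3,\qquad i=1,2. \tag{15}$$

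*The points.* Fix $c>0$ with $t_3/(2c^2)<h_2$. For small $\eta>0$ put $\omega=(t_3+\eta)/(2c^2)$. By the implicit function theorem, the equations
$$\alpha_i\Big[\frac{h_i}{1+(1+\rho_i^2)\alpha_i}+\omega(\alpha_1+\alpha_2)\Big]=-\eta,\qquad i=1,2,$$
have a solution $\alpha_i=-\eta/h_i+O(\eta^2)$. In particular, $\alpha_2<\alpha_1<0$ for small $\eta$. Define $z^\eta\in\mathcal L$ by
$$z_i=\frac{1+(1+\rho_i^2)\alpha_i}{\rho_i}\quad(i=1,2),\qquad z_3=-1,\qquad z_4=c.$$
This agrees with the earlier definition of $\alpha_i$. Take the weights
$$w_{13}=w_{23}=\omega,\qquad w_i=\frac{t_i}{z_i^2}-\frac{\omega\alpha_i\rho_i}{z_i}-\omega\quad(i=1,2),$$
and set the other three to zero. They give $g_i=t_i/z_i$ for $i=1,2$, $g_3=\omega(\alpha_1+\alpha_2)<0$, and $z_4g_4=t_3+\eta$. So (15) holds. As $\eta\to0$, the four weights have positive limits with sum $h_1+h_2<1$.

For the remaining submodels, optimality requires $(P_Gz)'g\ge\tau_G$. Equality holds for $G=\{1,2\}$, because $P_{12}=P_1+P_2$. For the other two,
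$$(P_{123}z)'g-\tau_{123}=\eta-g_3>0,$$
$$(P_3z)'g-t_3=\eta+\frac{(u'z)(u'g)}{|u|^2}\longrightarrow\frac{h_1+h_2}{|u|^2}>0.$$
Thus the weights solve (5) for small $\eta$.

For each such $\eta$, linear independence implies that the four first-order conditions determine the four weights smoothly on a neighborhood of $z^\eta$ in $\mathbb R^K$. The strict inequalities and the equality for $\{1,2\}$ persist there. Hence $g$ is smooth and $|w|_1<1$ near $z^\eta$, and (15) holds at nearby points of $\mathcal L$.

*The derivative.* By (15), $\partial g_i/\partial z_i<0$ at $z^\eta$ for $i=1,2$. Also,
$$\alpha_1(\rho_1g_1+g_3)=\alpha_2(\rho_2g_2+g_3). \tag{16}$$
Thus $g_3$, and hence $z_4g_4$, does not depend on $z_4$, which gives $\partial g_4/\partial z_4=-g_4/z_4<0$. For $i>4$, $g_i$ is $z_i$ times a sum of weights. Since $z_i^\eta=0$, we have $\partial g_i/\partial z_i\le1$.

Finally, differentiating (16) with respect to $z_3$,
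$$(\alpha_1-\alpha_2)\frac{\partial g_3}{\partial z_3}=\frac{\rho_2g_2+g_3}{1+\rho_2^2}-\frac{\rho_1g_1+g_3}{1+\rho_1^2}\longrightarrow\frac{h_2}{1+\rho_2^2}-\frac{h_1}{1+\rho_1^2}<0.$$
As $\alpha_1-\alpha_2$ tends to zero from above, $\operatorname{tr}\partial g(z^\eta)\to-\infty$. Hence $q(z^\eta)<0$ for small $\eta$, and Lemma 2(b) completes the proof. □

**Proof of Theorem 4.** The function $T$ vanishes on $\mathcal W$ exactly when $\sum_m(\tau_m)_+^2\le\kappa^2$. In that case $g=0$ and the risks are equal.

Assume the contrary and work on a cell. Write $U=\tau'w$, so that $0<T\le U$. Note that $g\ne0$, since $z'g=\sum_mw_m|P_mz|^2>0$.

*Curvature.* Direct calculation gives
$$\nabla T=\frac{U\tau-\kappa^2w}{T},\qquad A=\frac{\kappa^2I-\tau\tau'+\nabla T\,\nabla T'}{T},$$
with $\nabla T'w=T$ and $Aw=0$. For $v\in\mathbb R^M$ let $\widetilde v=v-(\nabla T'v/T)w$. Then $\nabla T'\widetilde v=0$, so $\tau'\widetilde v=\kappa^2w'\widetilde v/U$. By Cauchy–Schwarz,
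$$v'Av=\widetilde v'A\widetilde v\ge\frac{\kappa^2}{T}\Big(1-\frac{\kappa^2|w|^2}{U^2}\Big)|\widetilde v|^2=\frac{\kappa^2T}{U^2}|\widetilde v|^2. \tag{17}$$
Thus $A$ is positive semidefinite, with null space spanned by $w$. Since $Bw=g\ne0$, the matrix $H=B'B+A$ is positive definite.

*The Jacobian.* Choose a basis $v_1,\dots,v_d$ of $V$, where $d\le M$, that is orthonormal for $H$ and diagonalizes $B'B$. The vectors $Bv_a$ are then orthogonal, with $b_a=|Bv_a|^2\in[0,1]$. The vectors $\widetilde v_a$ are orthogonal for $A$, with $\widetilde v_a'A\widetilde v_a=1-b_a$. By (14),
$$\dot w=-\sum_av_a(PBv_a+Fv_a)'h.$$
By (13) and $Fw=Pg$, we have $Fv_a=F\widetilde v_a+(g'Bv_a/T)Pg$. With $\Lambda=\sum_aBv_a(Bv_a)'$, it follows that
$$P-\partial g=\Lambda P+\frac{\Lambda gg'P}{T}+\sum_aBv_a(F\widetilde v_a)'. \tag{18}$$

We bound the nuclear norm $\|\cdot\|_*$, the sum of singular values, of each term. We have $0\le\Lambda\le I$ and $\operatorname{tr}\Lambda\le M$. Also, $P$ has operator norm at most $|w|_1$, and $|g|^2\le T$. The first two terms therefore contribute at most $M|w|_1$ and $|w|_1$.

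For the third term, (17) shows that $\widetilde v_a=0$ whenever $b_a=1$. Let $W$ have the columns $\widetilde v_a/\sqrt{1-b_a}$ for the other indices. Then $W'AW=I$ and $\nabla T'W=0$, so (17) bounds the squared operator norm of $W$ by $U^2/(\kappa^2T)$. The squared Frobenius norm of $F$ is $\sum_m|P_mg|^2\le MT$. Hence the squared Frobenius norm of $FW$ is at most $MU^2/\kappa^2$, and
$$\sum_a|Bv_a|\,|F\widetilde v_a|\le\Big(\sum_ab_a(1-b_a)\Big)^{1/2}\frac{\sqrt M\,U}{\kappa}\le\frac{MU}{2\kappa}.$$
Altogether,
$$\|P-\partial g\|_*\le(M+1)|w|_1+\frac{MU}{2\kappa}.$$
This also holds when $V=\{0\}$, since then $\partial g=P$.

*The risk.* The last display shows that $\partial g$ is bounded. Together with (11), it gives
$$2\operatorname{tr}(\Sigma\,\partial g)\ge\sum_mw_m\Big[2D_m-2(M+1)\overline\lambda-\frac{M\overline\lambda}{\kappa}\tau_m\Big]\ge U\ge T.$$
Apply Lemma 2(a). □

**Proof of Corollary 3.** In (a), condition (11) holds with equality, and $D_m>(2M+1)\overline\lambda$ implies $\tau_m>\kappa$. In (b), condition (11) is equivalent to $\min_mD_m\ge4(M+1)\overline\lambda$, which again implies $\tau_m>\kappa$. Theorem 4 gives the statements on risk.

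For the distance bounds, let $C_0(w)=|y-X\widehat\beta(w)|^2-2\widehat D'w$, with minimizer $w^0$. Suppose that $0\le\widehat D'w-\widehat T(w)\le\varepsilon$ on $\mathcal W$. The first-order condition for $w^0$ and the optimality of $\widehat w$ in (3) give
$$|X(\widehat\beta(\widehat w)-\widehat\beta(w^0))|^2\le C_0(\widehat w)-C_0(w^0)\le2\varepsilon.$$
In (a), the inequalities $\widehat\tau'w-\widehat\kappa|w|\le\widehat T(w)\le(\widehat\tau'w)_+$ allow $\varepsilon=(2M+1)\widehat\lambda$. In (b), for $w\ne0$,
$$0\le\widehat D'w-\widehat T(w)\le\frac{\widehat\kappa^2|w|^2}{\widehat D'w}\le\frac{\widehat\kappa^2}{\min_m\widehat D_m}.\qquad\square$$

**Proof of Proposition 1.** Write vectors in $\mathbb R^{M+1}$ as $(z_0,z_\bullet,z_M)$, with $z_\bullet\in\mathbb R^{M-1}$. Let $p_1,\dots,p_M$ be the vertices of a simplex $\Delta\subset\mathbb R^{M-1}$ with the origin in its interior.

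Let $\Gamma$ have the columns $u_m=(1,\varepsilon p_m,0)$ for $m\le M$, followed by $(0,0,1)$. Set $Q=\Gamma'\Gamma$, and let submodel $m$ retain only regressor $m$. After an orthogonal change of coordinates, $P_m=I-u_mu_m'/|u_m|^2$. The Mallows penalty is $\tau_m=M$.

Take $\theta=(1/\varepsilon,0,\sqrt M)$ and $Z=\theta+\xi$. As $\varepsilon\to0$,
$$P_mZ\to(0,\ \xi_\bullet-p_m,\ Z_M).$$
If $\xi_\bullet\in\Delta$, the middle components can be averaged to zero at any total weight. Lemma 1(a) then gives $g(Z)\to(0,0,aZ_M)$, where $a=\min\{1,M/Z_M^2\}$.

Since $(1-a)Z_M\le2(\xi_M)_+$,
$$E\big[(1-a)Z_M-\sqrt M\big]^2\ge M-4\sqrt M\,E(\xi_M)_+>M-2\sqrt M.$$
The other coordinates contribute $E(\xi_0^2+|\xi_\bullet|^2)=M$. Take $\Delta$ large and then $\varepsilon$ small. Monotone convergence and Fatou's lemma yield a design and a $\delta$ with $R(\widehat\beta_{\rm MMA})>2M-2\sqrt M$.

Finally, Minkowski's inequality for the trimmed losses gives
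$$R(\widehat\beta_{\rm MMA})^{1/2}\le R(\widetilde\beta)^{1/2}+\sqrt c\le(M+1)^{1/2}+\sqrt c.\qquad\square$$
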